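# Convergence of the whole sequence in nonlinear constrained optimization: a filter method for calm problems and a matching impossibility theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the nonmonotone flexible filter method of Su, Li and Hou concerns cluster points. We study convergence of the whole sequence, for feasible smooth problems in $n\ge3$ variables whose nearly feasible, nearly optimal points form a bounded set.

We give a filter method, safeguarded by sampling, whose iterates converge to a single global minimizer whenever the optimal value is calm with respect to a gauge chosen in advance. One gauge covers all Hölder error bounds, and hence all analytic constraints with an arbitrary $C^2$ objective. The limit is a KKT point if Guignard's condition holds there. For $C^p$ data with $2\le p\le n-1$ and a Lipschitz error bound at the minimizers, the KKT error after $k$ evaluations is $O(k^{-p/(n-1)}\log^{p+3}k)$. The cost is exponential in $n$.

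We then prove that the gauge is indispensable: a family of gauges admits a method that converges to a minimizer if and only if a single gauge dominates the family. In particular, no deterministic or randomized method based on values and derivatives converges to a solution of every program in $\mathbb R^3$ with a linear objective, one convex $C^\infty$ constraint and a nonempty compact feasible set.

**MSC:** Primary 90C30; secondary 65K05, 90C60

**Keywords:** filter; convergence of iterates; calmness; error bound; oracle lower bound

## 1 Introduction

This paper concerns the problem

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m,
$$

with smooth functions on $\mathbb R^n$. We put $c_0\equiv0$ and write $h=\max_{0\le i\le m}c_i$ for the constraint violation. The feasible set is $F$, the optimal value is $f^*$, and the set of global minimizers is $X^*$. Norms are Euclidean unless marked otherwise. The KKT error at $x$ is

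$$
E(x)=h(x)+\min_{\lambda\ge0}\Big\{\Big\|\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla c_i(x)\Big\|+\sum_{i=1}^m\lambda_i|c_i(x)|\Big\}.
$$

Filter methods were introduced by Fletcher and Leyffer [2]. Su, Li and Hou [1] proposed a nonmonotone variant built on the function $f+\delta h$. Their Theorem 1 states that, for $C^2$ data and bounded iterates and model Hessians, every cluster point is a KKT point. Some constraint qualification is implicit, since $\min\{x:x^2\le0\}$ has no KKT point, and their analysis uses the Mangasarian–Fromovitz condition (MFCQ). Other theorems about cluster points give stationarity for filter methods [3, 4], approximate KKT conditions without a constraint qualification [5], and global optimality when subproblems are solved globally [6].

Convergence to a single point usually rests on convexity or on a Łojasiewicz inequality involving the objective. Absil, Mahony and Andrews [7] treat analytic unconstrained problems. Bolte and Pauwels [8] treat SQP methods for semialgebraic and tame data under conditions of MFCQ type. There are also examples on which particular methods fail to converge [7, 9, 10]. Such examples leave open whether a better method would always converge. The negative results of [11] address a different question, the computability of optimizers on Turing machines.

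We show that what matters is how fast the optimal value can fall when the constraints are relaxed. A *gauge* is a bound on this fall, up to an unknown constant. Our results hold under the smoothness and boundedness assumptions A1 and A2 of Section 4.

- **Theorem 1.** For each gauge there is a method whose whole sequence converges to a global minimizer on every problem obeying that gauge. No convexity, isolation of solutions or Łojasiewicz inequality for $f$ is needed. The limit is a KKT point under Guignard's condition. Under a Lipschitz error bound, which is weaker than MFCQ, the KKT error decays like $k^{-p/(n-1)}$ up to logarithms.
- **Theorem 2.** A family of gauges can be handled by one method exactly when one gauge dominates it. Necessity holds even for convex programs, for randomized methods, and when the limit is only required to be an approximate KKT point.

Several ingredients are borrowed. That dense sampling makes cluster points globally optimal is classical. Coupling an objective tolerance to a feasibility tolerance comes from regularization theory [12], and our selection rule is the leftmost path argument of computability theory. Trapping a descent path by sampled walls is due to Bubeck and Mikulincer [13] and Hollender and Zampetakis [14]; see [15] for higher smoothness. For $p=2$, our exponent is that of the bound $O(\varepsilon^{-(n-1)/2})$ in [14] for finding one $\varepsilon$-KKT point in a box. The proof of Theorem 2 is a resisting oracle argument in the tradition of [16].

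Theorem 1 concerns a new algorithm, which may use the method of [1] to generate trial points. It does not assert that the unmodified method converges. The algorithm is a theoretical one, and we count only evaluations of the problem functions.

Section 2 describes the subproblem and the filter, and Section 3 states the algorithm. Section 4 proves convergence, Section 5 proves the converse, and Section 6 concludes.

## 2 The subproblem and the flexible filter

### 2.1 The subproblem

For $\delta>0$ let $l=f+\delta h$. At a point $x$, with radius $\rho>0$, a step $d$ is a solution of the convex problem

$$
\min_{\|d\|\le\rho}\ f(x)+\nabla f(x)^Td+\delta\max_{0\le i\le m}\{c_i(x)+\nabla c_i(x)^Td\}.\tag{1}
$$

This standard subproblem is always feasible. Let $\operatorname{pred}(x)$ be $l(x)$ minus its optimal value.

**Lemma 1** *With $\mu=(\mu_0,\dots,\mu_m)$ ranging over the unit simplex,*

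$$
\operatorname{pred}(x)=\min_\mu\Big\{\rho\Big\|\nabla f(x)+\delta\sum_{i=1}^m\mu_i\nabla c_i(x)\Big\|+\delta\sum_{i=0}^m\mu_i\big(h(x)-c_i(x)\big)\Big\}.\tag{2}
$$

*In particular, $\operatorname{pred}$ vanishes at every local minimizer of $l$.*

*Proof* Write the maximum in (1) as a maximum over $\mu$, exchange minimum and maximum, and minimize over $d$. This gives (2). At a local minimizer of $l=\max_i(f+\delta c_i)$, some convex combination of the gradients of the active pieces is zero. □

### 2.2 The flexible filter and its gauge

Let $v(\eta)=\inf\{f(x):h(x)\le\eta\}$.

**Definition 1** A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(\eta)\to0$ as $\eta\downarrow0$, and $\omega(\eta)\ge1/\log(1/\eta)$ for small $\eta>0$. Problem (P) is *$\omega$-calm* if

$$
f^*-v(\eta)=O(\omega(\eta))\qquad(\eta\downarrow0).
$$

Ordinary calmness [17] requires $f^*-v(\eta)=O(\eta)$, so $\omega$-calmness is much weaker.

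Let $Y$ be a finite set of evaluated points. Its filter consists of the nondominated pairs $(h(y),f(y))$, $y\in Y$. Given a tolerance $\eta$, let $v_Y$ be the least objective value among filter entries with $h\le\eta$.

**Definition 2** A point $y\in Y$ is *acceptable* if

$$
h(y)\le\eta\quad\text{and}\quad f(y)\le v_Y+\sqrt{\omega(\eta)}.\tag{3}
$$

Thus a dominated point can be acceptable. The margin lets the method stay near one minimizer while slightly infeasible points elsewhere appear better.

We choose among acceptable points by position. A *cube of level $j$* is a closed cube $2^{-j}(\zeta+[0,1]^n)$ with $\zeta\in\mathbb Z^n$. Its *children* are the $2^n$ cubes of level $j+1$ that it contains. Fix, once and for all, an enumeration of the cubes of level $0$ and an order on the children of each cube.

Finally, at an infeasible point we measure regularity of the constraints by

$$
\nu(x)=\min\Big\{\Big\|\sum_{i=1}^m\mu_i\nabla c_i(x)\Big\|+\sum_{i=1}^m\mu_i\Big(1-\frac{c_i(x)}{h(x)}\Big):\ \mu\ge0,\ \sum_{i=1}^m\mu_i=1\Big\}.
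$$

This function is continuous on $\{h>0\}$.

## 3 A safeguarded flexible filter algorithm

Fix a gauge $\omega$ and an integer $p$ with $2\le p\le n-1$, and put $q=(n-1)/p\ge1$. An *evaluation* at $a$ returns the Taylor polynomials $T_af$ and $T_ac_i$ of degree $p-1$. Round $t\ge1$ uses the parameters

$$
\varepsilon=2^{-t},\quad \delta=t,\quad \rho=\varepsilon/t^2,\quad \tau_j=\varepsilon2^{-j},\quad M=\lceil qt/n\rceil,\quad \eta=t\,2^{-pM}.\tag{4}
$$

Note that $M\to\infty$ and $t\eta\to0$ as $t\to\infty$.

The following procedure looks for a point with small KKT error near a cube $C$ of level $r\le t$. It starts from an evaluated point $y\in C$.

**Procedure S$(C,y)$.** For $j=r,\dots,t$, do the following.

- *S1.* If $j=r$, let $W_j=\partial C$. Otherwise let $W_j$ be the union of the boundaries of the children of $Q_{j-1}$.
- *S2.* Divide each facet making up $W_j$ by the coarsest uniform grid whose cells have diameter at most $(\tau_j/t^2)^{1/p}$. Evaluate at the centre $a$ of each cell, and model $l$ on that cell by $T_af+\delta\max_{0\le i\le m}T_ac_i$. Let $z$ attain the least model value over all cells, and evaluate at $z$.
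- *S3.* If $l(y)\le l(z)-4\tau_j$, go to S4. Otherwise start at $x=z$ and take steps $x\leftarrow x+d$ given by (1), evaluating at each new point.
  - If $\operatorname{pred}(x)\le2\varepsilon\rho$, end the procedure.
  - If $l(x)\le l(z)-4\tau_j$, set $y=x$ and go to S4.
  - If neither has happened after $4t^22^{t-j}$ steps, end the procedure.
- *S4.* If $j=r$, let $Q_j=C$. Otherwise let $Q_j$ be a child of $Q_{j-1}$ containing $y$, and end the procedure if there is none.

**Algorithm B.** Choose any $x_0$. For $t=1,2,\dots$, do the following.

- *Step 1.* For every cube of level $M$ in $[-t,t]^n$, evaluate at its centre $a$. Minimize $T_af$ over the cube subject to $T_ac_i\le\eta/2$ for all $i$. If this problem is feasible, evaluate at a solution. Optionally evaluate at up to $2^{qt}$ further points. Let $Y$ be the set of all these points.
- *Step 2.* If no point of $Y$ has $h\le\eta$, set $x_t=x_{t-1}$ and end the round. Otherwise set $v_t=v_Y$.
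- *Step 3.* Let $C_0$ be the first cube of level $0$ containing an acceptable point. For $r<t$, let $C_{r+1}$ be the first child of $C_r$ containing one. Choose an acceptable point $y_t\in C_t$.
- *Step 4.* Run S$(C_r,y_t)$ for each $r=0,\dots,t$.
- *Step 5.* Compute
$$
\kappa_t=\min\Big\{1,\ \min_{y\in Y,\ h(y)>0}\big[\nu(y)+h(y)+(f(y)-v_t)_+\big]\Big\},
$$
where an empty minimum is $+\infty$.
- *Step 6.* Among the points $x$ evaluated in this round with $E(x)\le t^2\varepsilon$ and $\|x-y_t\|\le\kappa_t$, let $x_t$ be one nearest to $y_t$. If there is none, set $x_t=y_t$.

We write $x^k$ for the latest iterate $x_t$ available after $k$ evaluations.

**Remark 1** The optional points in Step 1 may come from Algorithm A of [1], with arbitrary Hessian approximations and memory. The proofs impose no condition on them.

**Remark 2** The algorithm needs no Lipschitz constant, calmness constant or bound on $X^*$. For $p=2$ it uses only values and gradients, and the model problems in Step 1 and S2 are linear programs.

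## 4 The convergence properties

**Assumptions**

- A1. $n\ge3$, $2\le p\le n-1$, and $f,c_1,\dots,c_m\in C^p(\mathbb R^n)$.
- A2. Problem (P) is feasible, $f^*$ is finite, and $S=\{x:h(x)\le\eta_0,\ f(x)\le f^*+\eta_0\}$ is bounded for some $\eta_0>0$.

These are in force throughout this section. They imply that $X^*$ is nonempty and compact, and that

$$
h(z_j)\to0,\quad\limsup_j f(z_j)\le f^*\quad\Longrightarrow\quad\operatorname{dist}(z_j,X^*)\to0.\tag{5}
$$

In particular, $v(\eta)$ is attained for small $\eta$ and tends to $f^*$ as $\eta\downarrow0$.

**Definition 3** An *error bound with exponent $\gamma\in(0,1]$* holds at $\bar x\in F$ if $\operatorname{dist}(x,F)\le Kh(x)^\gamma$ for some $K$ and all $x$ near $\bar x$. We call it a Hölder error bound, and a Lipschitz error bound when $\gamma=1$.

MFCQ at $\bar x$ gives a Lipschitz error bound there [18]. Real analytic constraints give a Hölder error bound at every feasible point [19]. *Guignard's condition* holds at $\bar x\in F$ if the tangent cone of $F$ and the linearized cone have the same polar. A local minimizer satisfying it is a KKT point [20].

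**Lemma 2** *Algorithm B is well defined. Round $t$ uses at least $2^{qt}$ and at most $O(t^n2^{qt})$ evaluations.*

*Proof* All loops are finite. Step 1 has $(2t2^M)^n$ cubes, and this number lies between $2^{qt}$ and $4^nt^n2^{qt}$.

Stage $j$ of Procedure S involves at most $2n2^n$ facets of side $2^{-j}$. It therefore uses

$$
O\big(1+t^{2q}2^{q(t-(p-1)j)}\big)
$$

grid centres, and at most $4t^22^{t-j}$ steps. Summing over $j$ and over the $t+1$ calls gives $O(t^{2q+1}2^{qt})$, since $q\ge1$. Finally, $2q+1\le n$. □

**Lemma 3** *If a Hölder error bound holds at every point of $X^*$, then (P) is $\omega$-calm for every gauge $\omega$.*

*Proof* Cover $X^*$ by finitely many open neighbourhoods from Definition 3, and let $\gamma$ be the least of their exponents. By (5), for small $\eta$ a point attaining $v(\eta)$ lies in one of them. It is therefore within $O(\eta^\gamma)$ of $F$. Since $f$ is Lipschitz on bounded sets,

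$$
f^*-v(\eta)=O(\eta^\gamma)=O(1/\log(1/\eta)).\qquad\square
$$

**Lemma 4** *We have $v_t\to f^*$ and $\operatorname{dist}(y_t,X^*)\to0$. For each fixed $r$, the cube $C_r$ meets $X^*$ in all late rounds. If (P) is $\omega$-calm, then $\{y_t\}$ converges.*

*Proof* Let $t$ be large, and consider a cube of level $M$ containing some $x^*\in X^*$. It is one of the cubes in Step 1. The Taylor errors on it are $O(2^{-pM})$, uniformly in $x^*$, and hence at most $\eta/2$. So $x^*$ is feasible for the model problem, and the computed solution $y$ satisfies

$$
h(y)\le\eta,\qquad f(y)\le f^*+\eta.\tag{6}
$$

It follows that $v(\eta)\le v_t\le f^*+\eta$, so $v_t\to f^*$.

By (3) and (5), the acceptable points eventually lie in $S$, and their largest distance to $X^*$ tends to zero. Fix $r$. Only finitely many cubes of level at most $r$ meet $S$, and those that miss $X^*$ have positive distance from it. Hence, in late rounds, a cube of level at most $r$ contains an acceptable point only if it meets $X^*$.

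Now suppose that (P) is $\omega$-calm. For large $t$, each point in (6) satisfies

$$
f(y)\le v_t+O(\omega(\eta))+\eta\le v_t+\sqrt{\omega(\eta)},
$$

and is therefore acceptable. Once $M\ge r$, every cube of level at most $r$ that meets $X^*$ contains a cube of level $M$ that meets $X^*$. Thus, in late rounds, a cube of level at most $r$ contains an acceptable point *if and only if* it meets $X^*$.

This condition does not depend on $t$, so $C_0,\dots,C_r$ are eventually constant. A tail of $\{y_t\}$ then lies in a set of diameter $\sqrt n\,2^{-r}$. Since $r$ is arbitrary, $\{y_t\}$ is a Cauchy sequence. □

To analyse Step 6, define

$$
\kappa^*=\min\Big\{1,\ \inf_{h(x)>0}\big[\nu(x)+h(x)+(f(x)-f^*)_+\big]\Big\}.
$$

**Lemma 5**

(a) *$\kappa_t\to\kappa^*$.*

(b) *If a Lipschitz error bound holds at every point of $X^*$, then $\kappa^*>0$.*

(c) *If $\kappa^*>0$, there are a compact neighbourhood $U$ of $X^*$ and a number $\bar\delta>0$ such that*

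$$
\nu\ge\kappa^*/2\ \text{ on }U\setminus F,\qquad f+\bar\delta h\ge f^*\ \text{ on }U.\tag{7}
$$

*Proof* (a) We have $\kappa_t\ge\kappa^*-|v_t-f^*|$. Every infeasible point is a limit of centres from Step 1, one from each round. Continuity of $\nu$ then gives $\limsup\kappa_t\le\kappa^*$.

(b) Suppose $\kappa^*=0$. By (5), there are infeasible points $z_j$ converging to a point of $X^*$ with $\nu_j=\nu(z_j)\to0$. Put $h_j=h(z_j)$, and for large $j$ choose $z_j'\in F$ with $\|z_j'-z_j\|\le Kh_j$. With weights $\mu$ attaining $\nu_j$, Taylor's formula gives

$$
0\ge\sum_i\mu_ic_i(z_j')\ge h_j(1-\nu_j)-K\nu_jh_j-O(h_j^2).
$$

The right side is positive for large $j$, a contradiction.

(c) We use the standard slope argument [21]. Choose $b>0$ so that $h\le\kappa^*/4$ and $f\le f^*+\kappa^*/4$ within distance $2b$ of $X^*$. At infeasible points of this region, $\nu\ge\kappa^*/2$. Let $U$ be a compact neighbourhood of $X^*$, within distance $b$ of $X^*$, on which $4h/\kappa^*\le b$.

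For $x\in U$, let $z$ minimize $h(\cdot)+(\kappa^*/4)\|\cdot-x\|$. Then $\|z-x\|\le4h(x)/\kappa^*\le b$. If $z$ were infeasible, its optimality condition would give a convex combination of gradients of most violated constraints with norm at most $\kappa^*/4$. This contradicts $\nu(z)\ge\kappa^*/2$.

So $z\in F$ and $f(z)\ge f^*$. The second inequality in (7) follows because $f$ is Lipschitz on bounded sets. □

**Lemma 6** *Suppose $\kappa^*>0$. Fix $r$ so large that all points within $(\sqrt n+4)2^{-r}$ of $X^*$ lie in $U$. Then, in all late rounds, S$(C_r,y_t)$ ends with an evaluated point $x$ satisfying*

$$
E(x)\le t^2\varepsilon,\qquad\|x-y_t\|\le(\sqrt n+4)2^{-r}.
$$

*Proof* By Lemma 4, we may assume that $C=C_r$ is one of the finitely many cubes of level $r$ meeting $X^*$. All thresholds on $t$ below can thus be chosen independently of $C$. We first record three estimates, valid in $U$ for large $t$.

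First, the model error in S2 is $O((1+t)\tau_j/t^2)$, which is at most $\tau_j/2$. Hence

$$
l(z)\le\min_{W_j}l+\tau_j.\tag{8}
$$

Second, the error of the model in (1) is at most $t^2\|d\|^2$. The model is convex and $t^2\rho=\varepsilon$. So, if $\operatorname{pred}(x)>2\varepsilon\rho$, then

$$
l(x+\theta d)\le l(x)-2\theta\varepsilon\rho+t^2\theta^2\rho^2\le l(x)-\theta\varepsilon\rho\qquad(0\le\theta\le1).\tag{9}
$$

The step limit in S3 equals $4\tau_j/(\varepsilon\rho)$. Therefore one of the first two exits of S3 occurs. The polygonal path followed has length at most $4\cdot2^{-j}$, and $l\le l(z)$ along it.

Third, suppose $\operatorname{pred}(x)\le2\varepsilon\rho$, and let $\mu$ attain (2). If $h(x)>\varepsilon$, then

$$
\mu_0+\sum_{i=1}^m\mu_i\Big(1-\frac{c_i(x)}{h(x)}\Big)\le\frac{2\rho}t,\qquad
\Big\|\sum_{i=1}^m\mu_i\nabla c_i(x)\Big\|\le\frac{\|\nabla f(x)\|+2\varepsilon}t.
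$$

The weights $\mu_i/(1-\mu_0)$ would then give $\nu(x)=O(1/t)$, contrary to (7). Hence $h(x)\le\varepsilon$. Taking $\lambda_i=t\mu_i$ and using $|c_i|\le(h-c_i)+h$, we obtain

$$
E(x)\le(t+5)\varepsilon,\quad\text{with multipliers satisfying }\|\lambda\|_1\le t.\tag{10}
$$

We now distinguish two cases.

*Case 1: $\partial C$ meets $X^*$.* At stage $j=r$, (8) gives $l(z)\le f^*+\tau_r$. By (7), $l\ge f^*$ on $U$ for large $t$. So neither $y_t$ nor any point of the descent path satisfies $l\le l(z)-4\tau_r$. The descent is therefore run, and it ends within $4\cdot2^{-r}$ of $C$ at a point satisfying (10).

*Case 2: $\partial C$ misses $X^*$.* By (7), $f+2\bar\delta h>f^*$ on the compact set $\partial C$. Hence $\min_{\partial C}l\ge f^*+\beta$ for all $t\ge2\bar\delta$, with $\beta>0$ independent of $t$. On the other hand,

$$
l(y_t)\le v_t+\sqrt{\omega(\eta)}+t\eta\to f^*.
$$

So in late rounds no descent is run at stage $r$, and the following holds for $j=r$:

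$$
y\in Q_j,\qquad l(y)\le\min_{\partial Q_j}l-3\tau_j.\tag{11}
$$

Assume (11) after stage $j-1$. If a descent is run at stage $j$, then

$$
l(z)<l(y)+4\tau_j=l(y)+2\tau_{j-1}<\min_{\partial Q_{j-1}}l.
$$

The path starts in $Q_{j-1}$ and cannot meet its boundary, so it stays in $Q_{j-1}\subset C$. If it ends with $\operatorname{pred}\le2\varepsilon\rho$, we are done by (10). Otherwise, whether or not a descent was run, S4 is reached with $y\in Q_{j-1}$ and $l(y)\le l(z)-4\tau_j$. Since $\partial Q_j\subset W_j$, (8) gives (11) for $j$.

If stage $t$ is completed, (11) shows that a minimizer $\hat x$ of $l$ over $Q_t$ is interior. By Lemma 1, it satisfies (10). Also $\|y-\hat x\|\le\sqrt n\,\varepsilon$. Using the same multipliers at $y$ gives $E(y)=O(t\varepsilon)$, which is at most $t^2\varepsilon$ for large $t$. □

**Theorem 1** *Suppose that A1 and A2 hold, and run Algorithm B with a gauge $\omega$.*

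(a) *The sequence $\{x^k\}$ is bounded, and every cluster point is a global minimizer of (P). Each cluster point at which Guignard's condition holds is a KKT point.*

(b) *If (P) is $\omega$-calm, the whole sequence converges. This is the case, whatever gauge is used, if a Hölder error bound holds at every global minimizer, and in particular if the constraints are real analytic.*

(c) *If a Lipschitz error bound holds at every global minimizer, the whole sequence converges to a global minimizer that is a KKT point, and*

$$
E(x^k)=O\big(k^{-p/(n-1)}(\log k)^{p+3}\big),
$$

*with a constant depending on the problem.*

*Proof* We claim that $\|x_t-y_t\|\to0$. If $\kappa^*=0$, this follows from $\|x_t-y_t\|\le\kappa_t$ and Lemma 5(a).

If $\kappa^*>0$, apply Lemma 6 with $r$ arbitrarily large. The distance from $y_t$ to the nearest point evaluated in round $t$ with $E\le t^2\varepsilon$ tends to zero. It is eventually less than $\kappa_t$, so Step 6 selects such a nearest point. This proves the claim, and shows that

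$$
E(x_t)\le t^22^{-t}\quad\text{for all large }t,\text{ if }\kappa^*>0.\tag{12}
$$

Parts (a) and (b) now follow from Lemmas 3 and 4.

In (c), the sequence converges by (b), and $\kappa^*>0$ by Lemma 5(b). By (7), the limit is a feasible local minimizer of $f+\bar\delta h$, so it is a KKT point. If round $t$ is the last one completed within $k$ evaluations, Lemma 2 gives $2^{qt}\le k=O(t^n2^{qt})$. Hence $t=O(\log k)$ and $2^{-t}=O(t^{n/q}k^{-1/q})$. Since $n/q\le p+1$, (12) gives the stated rate. □

## 5 The necessity of a gauge

In this section a *method* chooses query points one after another. At each it receives the values and the derivatives of all orders of the problem functions. After $k$ answers it reports a point $x^k$, which need not have been queried. A randomized method chooses its queries and reports measurably from the previous answers and a random seed. There is no restriction on computation, memory or speed of convergence.

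Following [5], a feasible point $\bar x$ is an *approximate KKT (AKKT) point* if there are $z_j\to\bar x$ and $\lambda^j\ge0$, with $\lambda_i^j=0$ whenever $c_i(\bar x)<0$, such that

$$
\nabla f(z_j)+\sum_i\lambda_i^j\nabla c_i(z_j)\to0.
$$

Every local minimizer is an AKKT point [5].

We first encode infinitely many linear inequalities in one smooth convex constraint, in such a way that the late ones can be hidden. Fix a convex $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$, $\varphi(\theta)=e^{-1/\theta}$ for small $\theta>0$, and $\varphi'=1$ on $[1,\infty)$. Then $0\le\varphi'\le1$, and there is $b_0\in(0,1)$ such that

$$
b_0e^{-1/\theta}\le\varphi(\theta)\le\theta\qquad(\theta>0).\tag{13}
$$

Call a sequence of affine functions $a_1,a_2,\dots$ on $\mathbb R^n$ *admissible* if all coefficients of $a_i$, including the constant term, have absolute value at most $3^i$. Given weights $w_i>0$, define

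$$
B^N_{N+1}=0,\qquad B^N_i=B^N_{i+1}+w_i\,\varphi\big(a_i-B^N_{i+1}/w_i\big)\quad(i=N,\dots,1),\qquad c^N=B^N_1.\tag{14}
$$

**Lemma 7** *There are weights with $w_1=1$ and $0<w_{i+1}\le9^{-i}w_i$ such that the following hold for every admissible sequence.*

(a) *The limit $c=\lim_Nc^N$ exists and is nonnegative, convex and $C^\infty$.*

(b) *$c\ge w_i\varphi(a_i)$ for every $i$, and $c(x)=0$ exactly when $a_i(x)\le0$ for all $i$.*

(c) *$c=c^i$ in a neighbourhood of $x$ whenever*

$$
a_i(x)>2\quad\text{and}\quad(1+\|x\|_1)\sum_{j>i}3^jw_j<w_i.\tag{15}
$$

*Proof* (a) Suppose that $w_1,\dots,w_{N-1}$ are chosen. We can write $c^N(x)=H(x,w_N\varphi(a_N(x)))$ and $c^{N-1}(x)=H(x,0)$. Here $H$ is jointly $C^\infty$ in its two arguments and in the coefficients of $a_1,\dots,a_{N-1}$. All coefficients range over compact sets.

We can therefore choose $w_N\le9^{1-N}w_{N-1}$ so that, for every admissible sequence, the derivatives of $c^N-c^{N-1}$ of orders $0,\dots,N$ are at most $2^{-N}$ on the ball of radius $N$. Then $c^N$ converges locally uniformly with all its derivatives.

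The map $(a,B)\mapsto B+w\varphi(a-B/w)$ is jointly convex, nondecreasing in $B$, and at least $B$. Hence every $B^N_i$ is convex and nonnegative.

(b) The same properties give $c^N\ge B_i^N\ge w_i\varphi(a_i)$ for $N\ge i$. If all $a_i(x)\le0$, then all $B^N_i(x)$ vanish.

(c) Condition (15) is open in $x$. By (13) and (14), $B^N_{i+1}\le\sum_{j>i}w_j|a_j|$. So near $x$ we have $a_i-B^N_{i+1}/w_i>1$ for all $N\ge i$. Since $\varphi$ has slope one on $[1,\infty)$, it follows that $B_i^N=w_i(a_i-1+\varphi(1))$ there. This does not depend on $N$, so $c^N=c^i$ on that neighbourhood for all $N\ge i$. □

For a nonempty family $\Omega$ of gauges, let $\mathcal P(\Omega)$ be the class of problems (P) on $\mathbb R^n$ that have $C^\infty$ data, satisfy A2, and are $\omega$-calm for some $\omega\in\Omega$.

**Theorem 2** *For $n\ge3$ the following are equivalent.*

(i) *There is a gauge $\omega_0$ such that every $\omega\in\Omega$ satisfies $\omega(\eta)=O(\omega_0(\eta))$ as $\eta\downarrow0$.*

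(ii) *Some deterministic method using only values and gradients converges to a global minimizer on every problem in $\mathcal P(\Omega)$.*

(iii) *Some deterministic or randomized method converges almost surely to an AKKT point on every problem in $\mathcal P(\Omega)$ with a linear objective and a single convex constraint.*

(iv) *Some deterministic or randomized method converges almost surely to a local minimizer on every problem in $\mathcal P(\Omega)$ whose local minimizers are all KKT points.*

*Proof* Theorem 1(b), with $p=2$ and the gauge $\omega_0$, shows that (i) implies (ii). Statement (ii) implies (iii) and (iv). Now suppose that (i) fails and that a method as in (iii) exists. We construct a problem in its class on which it almost surely fails to converge.

*Part 1: a family of problems.* Denote the first three coordinates of $x$ by $s,z,u$, and let $f(x)=z$. Let $a_1,\dots,a_{2n}$ be the functions $\pm(\text{coordinate})-1$, which define the cube $[-1,1]^n$. For a number $\xi\in[0,1]$, put $\xi_i=2^{-i}\lfloor2^i\xi\rfloor$. For $i>2n$, set

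$$
a_i=2^i(u-\xi_i)-1\quad(i\equiv0\bmod3),\qquad a_i=-2^i(u-\xi_i)-1\quad(i\equiv1\bmod3).\tag{16}
$$

These functions are all nonpositive exactly when $u=\xi$.

Call the indices $i>2n$ with $i\equiv2\bmod3$ *slots*. Below we choose slots $N(0)<N(1)<\cdots$. Let $A=\{r_1<r_2<\cdots\}$ be a nonempty set of positive integers, finite or infinite, and put $r_0=0$. In slot $N(r_{j-1})$ place the *$j$th cut*

$$
a_{N(r_{j-1})}=-4^{-r_j}\big(2+(-1)^js\big)-z.\tag{17}
$$

Set $a_i=0$ in the other slots. This sequence is admissible. Let $P_A$ be the problem $\min\{z:c(x)\le0\}$, with $c$ from Lemma 7. Here $h=c$.

On $|s|\le1$, each cut implies the preceding ones. So the solutions are as follows.

- If $|A|=J<\infty$, every minimizer has $s=(-1)^J$ and $z=-3\cdot4^{-r_J}$.
- If $A$ is infinite, the feasible set is the part of the cube with $u=\xi$ and $z\ge0$, and $f^*=0$.

By Lemma 7(b), the sublevel sets of $c$ are bounded. Thus A2 holds.

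For each fixed $i$, Lemma 7(b) and (13) give $a_i(x)\le2/\log(1/h(x))$ when $h(x)>0$ is small. If $A$ is finite, apply this to the last cut and to the bounds on $s$. We get $z\ge f^*-4/\log(1/h(x))$. Hence $P_A\in\mathcal P(\Omega)$ for every finite $A$.

Every AKKT point of $P_A$ is a minimizer. Indeed, for feasible $x'$ and any $x$, convexity gives $\nabla c(x)^T(x'-x)\le-c(x)\le0$. If $z_j\to\bar x$ and $\nabla f+\lambda^j\nabla c(z_j)\to0$, it follows that $\nabla f^T(x'-\bar x)\ge0$.

*Part 2: choice of $\xi$.* If $x$ has $u\ne\xi$, then (15) holds for some index of type (16). Let $i(x)$ be the least such index. It depends only on $x$ and $\xi$, and not on the contents of the slots. By Lemma 7(c),

$$
c=c^{\,i(x)}\quad\text{near }x.\tag{18}
$$

As $\xi$, the slots, $A$ and the truncation index vary, the truncated functions in (14) form a countable set $\mathcal G$, because each is determined by finitely many rational coefficients. For each finite sequence $g_1,\dots,g_{k-1}$ in $\mathcal G$, consider the $k$th query of the method when its $j$th query is answered using $f$ and $g_j$. The $u$-coordinate of this query is a random variable. There are countably many such variables, and each has at most countably many atoms. Fix $\xi\in[0,1]$ that is not an atom of any of them.

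On each $P_A$, almost surely no query has $u=\xi$. For if the first $k-1$ queries have $u\ne\xi$, then by (18) their answers come from members of $\mathcal G$. The $u$-coordinate of the $k$th query is then one of the variables above.

*Part 3: choice of the slots.* Let $N(0)$ be any slot and put $T(0)=0$. Suppose that $N(0),\dots,N(r-1)$ are chosen. They determine the finitely many problems $P_A$ with $\max A=r$. By Part 1, on each of them the method converges almost surely to a point with $s=(-1)^{|A|}$.

Choose $T(r)>T(r-1)$ so that, on each of these problems,

$$
\Pr\big\{(-1)^{|A|}s(x^{T(r)})\ge1/2\big\}\ge1-2^{-r}.
$$

By Part 2, we can then choose a slot $N(r)>N(r-1)$ with the following property. On each of these problems, with probability at least $1-2^{-r}$, the first $T(r)$ queries $x$ all satisfy $i(x)<N(r)$.

Now let $A$ be any infinite set, and put $A_J=\{r_1,\dots,r_J\}$. The problems $P_A$ and $P_{A_J}$ have the same $a_i$ for $i<N(r_J)$. By (18), their runs with the same seed agree through $T(r_J)$ answers with probability at least $1-2^{-r_J}$. Therefore, on $P_A$,

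$$
\Pr\big\{(-1)^Js(x^{T(r_J)})\ge1/2\big\}\ge1-2^{1-r_J}.
$$

By the Borel–Cantelli lemma, these events almost surely hold for all large $J$. Thus, for every infinite $A$, the method almost surely fails to converge on $P_A$.

*Part 4: choice of $A$.* Put $e_r=b_0w_{N(r)}$, which decreases strictly to zero. Define

$$
\omega_0(\eta)=\max\{4^{-r},\,1/\log(1/\eta)\}\qquad(e_{r+1}^2<\eta\le e_r^2,\ r\ge1),
$$

with $\omega_0(0)=0$ and $\omega_0$ constant on $[e_1^2,\infty)$. This is a gauge. If every $\omega\in\Omega$ satisfied $\omega(e_r^2)<4^{-r}$ for all large $r$, monotonicity would give $\omega\le\omega_0$ near zero, and (i) would hold. So for some $\omega\in\Omega$ the set

$$
A=\{r\ge1:\omega(e_r^2)\ge4^{-r}\}
$$

is infinite. We show that $P_A$ is $\omega$-calm.

Let $x$ have $z<0$, and let $h=h(x)$ be small. By Lemma 7(b), applied to the bounds on $s$ and to the first cut, we have $|s|\le3/2$ and $|z|\le4^{1-r_1}$. Choose $j\ge1$ with

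$$
4^{1-r_{j+1}}<|z|\le4^{1-r_j}.
$$

The value of cut $j+1$ at $x$ is at least $|z|-\tfrac72\,4^{-r_{j+1}}\ge|z|/8$. This cut occupies slot $N(r_j)$, so

$$
h\ge e_{r_j}\exp(-8/|z|).
$$

Consequently $h\ge e_{r_j}^2$ or $h\ge\exp(-16/|z|)$. In the first case, $\omega(h)\ge4^{-r_j}\ge|z|/4$. In the second, $|z|\le16/\log(1/h)\le16\omega(h)$. In both cases $f(x)\ge f^*-16\omega(h(x))$.

Hence $P_A\in\mathcal P(\Omega)$, and Part 3 contradicts (iii). This proves that (iii) implies (i).

*Part 5: (iv) implies (i).* Choose $\Phi\in C^\infty(\mathbb R)$ whose derivative is bounded, nonnegative, and zero exactly on the closed set $\{0\}\cup\{-3\cdot4^{-r}:r\ge1\}$. Replace the objective $z$ by $\Phi(z)$ in every $P_A$.

Since $\Phi$ is strictly increasing and Lipschitz, the minimizers are unchanged and the calmness estimates persist. The feasible sets are convex, so every local minimizer is still global. The objective gradient now vanishes at every minimizer, which is therefore a KKT point. Parts 2–4 then apply to a method as in (iv) and give the same contradiction. □

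**Corollary 1** *For $n\ge3$, no deterministic or randomized method converges almost surely to a minimizer, or even to an AKKT point, on every problem with a linear objective, one convex $C^\infty$ constraint and a nonempty compact feasible set.*

*Proof* Let $\Omega$ consist of all gauges. If $\omega_0$ is a gauge, so is $\sqrt{\omega_0}$, and it is not $O(\omega_0)$. Thus (i) fails. The problems $P_A$ in Parts 1–4 above are all of the stated form, so that argument applies. □

## 6 Conclusions

Under A1 and A2, a safeguarded filter method converges to a single global minimizer on every problem that is calm with respect to its gauge. This includes all problems with a Hölder error bound at the minimizers. Guignard's condition at the limit then suffices for the KKT property.

Some prior bound of this kind is necessary. Without one, all cluster points can still be made optimal, but no method based on values and derivatives can guarantee convergence to a solution, even for smooth convex programs in three variables.

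We do not claim that the rate in Theorem 1(c) is optimal, and we report no numerical experiments. The sampling makes Algorithm B unsuitable for large $n$.
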